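# Joint Calibration Can Undo Cross-Fitting in Randomized Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint calibration (Bannick et al., 2023) regresses the response in each arm of a trial on the randomization strata and on fitted predictions. With a fixed number of strata, it accepts cross-fitted predictions that converge at any rate. This article determines how far that guarantee extends. We consider $L\to\infty$ strata of comparable size with $L\log L=o(n)$, a fixed number of random folds, bounded fourth moments, and limiting predictions that are not collinear. Under simple or stratified permuted block randomization, and apart from a degenerate case, the normal limit holds for all learners within $L_2$ distance $\delta_n$ of their limit if and only if $\delta_n^2L\to0$. We find the exact constant in the worst-case bias. In a least squares example, cross-fitting alone and calibration alone are both valid, while their combination has coverage tending to zero when $L/\sqrt n\to\infty$.

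We then prove a minimax lower bound, in a two-arm Gaussian model, for every estimator that uses only the assignments, strata, responses, and cross-fitted predictions. If $\delta_n^2L\to\infty$, no such estimator improves on the unadjusted analysis in the worst case. This holds under permuted blocks, and under simple randomization when $L/\sqrt n\to\infty$. Using fold-by-stratum intercepts removes the rate condition.

**Keywords:** Covariate-adaptive randomization; Cross-fitting; Joint calibration; Many strata; Minimax lower bound

## 1 Introduction

Covariate adjustment in a randomized trial should improve precision without relying on a correct working model. Bannick et al. (2023) developed a general theory for doing so with augmented inverse propensity weighted (AIPW) estimators under covariate-adaptive randomization (CAR). Their theory combines two devices. *Cross-fitting* (Chernozhukov et al., 2018) allows any learner whose predictions converge, however slowly. *Joint calibration*, which extends the linear calibration of Cohen and Fogarty (2024), gives a limit that is the same under all CAR schemes and is at least as efficient as the sample mean. Their Theorem 5 shows that the two can be used together when the number $L$ of strata is fixed and the limiting regressors are not collinear.

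Trials often have many strata. The one analyzed by Bannick et al. (2023) has 1516 patients and up to 184 strata. It is therefore natural to ask whether the absence of a rate condition survives when $L$ grows.

It does not, even under simple randomization, because the two devices interfere. In each stratum, the treatment imbalance of a training sample is the total imbalance minus the imbalance of the held-out fold. A stratum intercept shared by all folds removes the total. What remains is a function of the held-out assignments, which cross-fitting was meant to keep out of the predictions.

We quantify this effect in four ways.

1. We give the exact worst-case bias and a necessary and sufficient rate condition (Theorem 1).
2. We show that ordinary least squares attains the worst-case order (Theorem 2).
3. We show that, if the limiting predictions may coincide, no rate suffices even for fixed $L$ (Theorem 3).
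4. We prove that the loss is unavoidable for any estimator built from the same inputs (Theorem 4).

None of this contradicts Theorem 5 of Bannick et al. (2023), whose hypotheses exclude these cases.

The closest earlier results give sufficient conditions for validity. Rafi (2023) and Tu et al. (2024) studied cross-fitting under stratified randomization. Lu et al. (2025) designed sample splits that preserve unbiasedness when assignments are dependent. Ma et al. (2026) developed a calibration theory that allows the number of strata to grow. Their cross-fitted estimator is calibrated separately in each fold, and our remedy in Section 5 is a version of that idea. To our knowledge, these works give no necessary condition or lower bound for calibration that is pooled over folds.

Related effects are known in other settings. Negative dependence between training and test folds biases pooled cross-validation (Parker et al., 2007) and leave-one-out target encoding (Prokhorenkova et al., 2018). He and Yan (2026) found non-normal limits for cross-fitted heterogeneity tests whose learned direction does not stabilize. Our minimax proof uses an inequality for permutation mixtures of the kind established by Han and Niles-Weed (2024).

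## 2 Setup and Assumptions

There are $k$ arms with fixed allocation proportions $\pi_a>0$. A patient has potential responses $Y=(y_1,\dots,y_k)^T$ and covariates $X$, which include the stratum $Z\in\{1,\dots,L\}$. The $n$ patients are independent and identically distributed, with a law that may depend on $n$. The target is $\theta=E(Y)$. Patient $i$ receives treatment $A_i$. Stratum $l$ has probability $p_l$ and contains $n(l)$ patients, of whom $n_a(l)$ are in arm $a$. The letter $C$ denotes constants that do not depend on $n$.

The patients are divided uniformly at random, independently of all data, into $J$ folds of equal size, where $J\ge2$ is fixed. Let $F_i$ be the fold of patient $i$. A *learner* maps the observed data outside fold $j$ to functions $\hat\mu^j=(\hat\mu^j_1,\dots,\hat\mu^j_k)^T$ of $X$. The cross-fitted prediction for patient $i$ is $\check\mu_i=\hat\mu^{F_i}(X_i)$.

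In arm $a$, regress the response by least squares on the $L$ stratum indicators and $\check\mu_i$. Let $\hat\mu^*_{a,i}$ be the resulting prediction for patient $i$, whatever that patient's arm. The joint calibration estimator is
$$
\hat\theta_{{\rm JC},a}=\frac1n\sum_{i=1}^n\hat\mu^*_{a,i},\qquad a=1,\dots,k .
$$
This is the cross-fitted form analyzed in the supplement of Bannick et al. (2023, Corollary 1). Their variance estimator is
$$
\hat V={\rm diag}\big[\pi_a^{-1}(\hat\sigma_a^2-2\hat Q_{aa}+\hat\Sigma_{aa})\big]+\hat Q+\hat Q^T-\hat\Sigma .
$$
Here $\hat\sigma_a^2$ is the sample variance of the response in arm $a$, and $\hat Q_{ab}$ is its sample covariance with $\hat\mu_b^*$ in that arm. The matrix $\hat\Sigma$ is the sample covariance of $\hat\mu^*$ over all patients.

**Assumption 1 (Strata and assignments).** (i) $L\to\infty$, $L\log L=o(n)$, and $C^{-1}\le Lp_l\le C$ for all $l$. (ii) Given $Z_1,\dots,Z_n$, the assignments are independent of all potential responses and covariates. (iii) $\max_{a,l}|n_a(l)/n(l)-\pi_a|\to0$ in probability.

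Under (i), parts (ii) and (iii) hold for simple randomization and for stratified permuted blocks of fixed size.

**Assumption 2 (Accuracy).** There are nonrandom functions $\mu=(\mu_1,\dots,\mu_k)^T$ and a sequence $\delta_n\to0$ such that $P(\max_{a,j}\|\hat\mu_a^j-\mu_a\|_{L_2}\le\delta_n)\to1$.

**Assumption 3 (Moments and rank).** For every $a$, $E\{y_a^4+\mu_a^4(X)\mid Z\}\le C$. The matrices ${\rm Var}(Y)$ and $E[{\rm Var}\{(Y,\mu(X))\mid Z\}]$ do not depend on $n$, and $E[{\rm Var}\{\mu(X)\mid Z\}]$ is positive definite.

Assumption 2 is Assumption 2\* of Bannick et al. (2023), and positive definiteness is their condition that the regressors are not collinear. The limit $\mu$ need not equal $E(Y\mid X)$.

Let $\tilde\mu=\mu(X)-E\{\mu(X)\mid Z\}$, and let $\beta_a=(\beta_{a1},\dots,\beta_{ak})^T$ be the population coefficient in the regression of $y_a$ on $\tilde\mu$. Define
$$
\mu_a^*=E(y_a\mid Z)+\beta_a^T\tilde\mu,\qquad V_{\rm JC}={\rm diag}\big[\pi_a^{-1}{\rm Var}(y_a-\mu_a^*)\big]+{\rm Var}(\mu^*).
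$$
For fixed $L$, Theorem 5 of Bannick et al. (2023) states that $\sqrt n(\hat\theta_{\rm JC}-\theta)\xrightarrow{d}N(0,V_{\rm JC})$.

## 3 Asymptotic Bias of Joint Calibration

All proofs are in the Appendix.

### 3.1 A Sharp Threshold

For a set $g$ of patients and numbers $u_1,\dots,u_n$, write
$$
D_g(u)=\sum_{i\in g}u_i,\qquad T^j_g(u)=\sum_{i\in g,\,F_i\ne j}u_i,\qquad \Xi^j_g(u)=\sum_{i\in g}\Big\{I(F_i=j)-\frac1J\Big\}u_i .
$$
We use the subscript $l$ when $g$ is stratum $l$. The interference described in Section 1 comes from the identities
$$
T_g^j(u)=(1-1/J)D_g(u)-\Xi_g^j(u),\qquad \sum_j\Xi^j_g(u)=0. \tag{1}
$$
A learner can compute the training sum $T^j_l(u)$. The stratum intercept absorbs $D_l(u)$ and leaves $\Xi_l^j(u)$, the centered sum in the held-out fold.

Fix $c\in\mathbb R^k$ and put
$$
\tau_n=\delta_n\sqrt L,\qquad s_b^2=\sum_a\frac{c_a^2\beta_{ab}^2}{\pi_a}-\Big(\sum_ac_a\beta_{ab}\Big)^2,\qquad \kappa=\sum_{b=1}^ks_b .
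$$
Let $\lambda=\sqrt{J-1}$ for stratified permuted blocks and $\lambda=\sqrt{(J-1)/J}$ for simple randomization.

**Theorem 1 (Worst-case bias).** *Under Assumptions 1–3, $\hat V\to V_{\rm JC}$ in probability, and*
$$
\sqrt n\,c^T(\hat\theta_{\rm JC}-\theta)=c^TG_n+B_n ,
$$
*where $G_n\xrightarrow{d}N(0,V_{\rm JC})$ depends on the learner only through $\mu$.*

*(i) For every scheme and every learner, $|B_n|\le\sqrt{J-1}\,\kappa\tau_n+o_p(1+\tau_n)$.*

*(ii) Under simple or stratified permuted block randomization, $|B_n|\le\lambda\kappa\tau_n+o_p(1+\tau_n)$ for every learner. Some learner satisfying Assumption 2 has $B_n=\lambda\kappa\tau_n+o_p(1+\tau_n)$.*

*(iii) Suppose that $\kappa>0$ and that $\sum_{a,l}\{n_a(l)-\pi_an(l)\}^2\le Cn$ with probability tending to one, as holds for both schemes in (ii). Then $\sqrt n\,c^T(\hat\theta_{\rm JC}-\theta)\xrightarrow{d}N(0,c^TV_{\rm JC}c)$ for every learner satisfying Assumption 2 if and only if*
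$$
\delta_n^2L\to0 .
$$

The bound is attained for every population that satisfies the assumptions, and no misspecification is needed. For example, take $k=2$, $c=(1,-1)^T$ and $\mu=E(Y\mid X)$. Then $\beta_{ab}=I(a=b)$ and $\kappa=(\pi_1\pi_2)^{-1/2}$. Since $\hat V$ does not register the bias, the Wald interval for the learner in (ii) has coverage tending to zero when $\delta_n^2L\to\infty$.

### 3.2 Least Squares Working Models

The learner in Theorem 1(ii) is constructed for the purpose. The same order of bias arises with a standard one.

**Example 1.** A trial is stratified by center, with $K$ levels, and by severity $U\in\{-1,0,1\}$. The $L=3K$ strata are equally likely. The remaining covariates $\xi_1,\dots,\xi_k$ are independent uniform signs, independent of $Z$. The responses are bounded, their law given $X$ is a fixed function of $(U,\xi)$, and
$$
E(y_a\mid X)=\theta_a+\rho_a(3U^2-2)+\gamma\xi_a,\qquad\gamma\ne0 .
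$$
The working model is fitted by ordinary least squares in each arm. It has an intercept and a slope in $U$ for each center, and common slopes for $\xi_1,\dots,\xi_k$. Its limit is $\mu_a=\theta_a+\gamma\xi_a$.

**Theorem 2 (Two valid steps with an invalid combination).** *Consider Example 1 under simple randomization and Assumption 1(i).*

*(i) Without calibration, the cross-fitted AIPW estimator is $\sqrt n$-consistent, with a centered normal limit.*

*(ii) Without cross-fitting, joint calibration has the limit $N(0,V_{\rm JC})$.*

*(iii) With both, for every fixed $J\ge2$,*
$$
\sqrt n(\hat\theta_{{\rm JC},a}-\theta_a)=G_{n,a}+\frac{(1-\pi_a)\rho_a}{3\pi_a}\,\frac L{\sqrt n}+o_p\Big(1+\frac L{\sqrt n}\Big).
$$

Hence the coverage for $c^T\theta$ tends to zero when $L/\sqrt n\to\infty$ and $\sum_ac_a\rho_a(1-\pi_a)/\pi_a\ne0$. One such case is the treatment difference in a 2:1 trial with $\rho_1=\rho_2\ne0$. The learner's error is $O_p(\sqrt{L/n})$, so the bias has the largest order that Theorem 1 allows. It is a covariance between leverages and residuals, like the bias of in-sample regression adjustment (Lei and Ding, 2021). Here the in-sample calibrated estimator is free of it, and cross-fitting introduces it.

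### 3.3 A Fixed Number of Strata

For fixed $L$, the effect is small because the learner's error is small. Least squares is invariant to rescaling a regressor, so this protection is lost if the two predictions have the same limit.

**Theorem 3 (No rate replaces the rank condition).** *Let $k=2$ and $\pi_1=1/2$, with a fixed number $L\ge1$ of equally likely strata. Suppose that Assumption 1(ii) holds and that $n_1(l)-n_2(l)=O_p(\sqrt n)$ for each $l$. There is a population with $y_1=y_2$ such that, for every positive sequence $\delta_n\to0$ and every $\gamma>0$, some learner satisfies Assumption 2 with $\mu_1=\mu_2$ and gives*
$$
\frac{\sqrt n\,c^T\hat\theta_{\rm JC}}{(c^T\hat Vc)^{1/2}}\xrightarrow{d}\frac{R(1+\gamma G)}{(1+\gamma^2R^2)^{1/2}},\qquad c=(1,-1)^T .
$$
*Here $G\sim N(0,1)$ and $R\sim\chi_{(J-1)L}$ are independent.*

As $\gamma\to0$, the limiting rejection probability of the 5% test approaches $P(\chi^2_{(J-1)L}>1.96^2)$. With five folds and four strata, this exceeds 0.99.

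## 4 A Lower Bound for All Fold-Blind Estimators

One might hope to avoid the bias by calibrating in a better way. Call an estimator *fold-blind* if it is a function of
$$
(A_i,\ Z_i,\ y_{A_i,i},\ \check\mu_i),\qquad i=1,\dots,n .
$$
Such an estimator does not use the fold labels, and it uses the covariates only through the strata and the predictions. The class contains linear calibration, stratum calibration, joint calibration, and all their penalized, iterated, or nonlinear variants.

Let $k=2$ and $\pi_1=1/2$, with equally likely strata. Let $X=(Z,\xi_0,\xi_1,\xi_2)$, where the $\xi$'s are independent standard normal variables, independent of $Z$. For a known $\sigma>0$, set
$$
y_a=\theta_a+\sigma\xi_0,\qquad \mu_1=\nu_Z+\sigma\xi_0+\xi_1+\xi_2,\qquad \mu_2=\nu_Z+\sigma\xi_0+\xi_1-\xi_2 . \tag{2}
$$
The unknown constants $\nu_1,\dots,\nu_L$ are stratum-specific errors of the limiting predictions. For $\theta_1-\theta_2$, the unadjusted estimator has asymptotic variance $4\sigma^2$, while $V_{\rm JC}$ gives $4\sigma^2/(1+\sigma^2)$.

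Let $\mathcal R_n(C)$ be the minimax value of $n$ times the mean squared error for $\theta_1-\theta_2$. The infimum is over fold-blind estimators. The supremum is over $|\theta_a|\le C/\sqrt n$, $|\nu_l|\le C$, and learners that always satisfy $\max_{a,j}\|\hat\mu^j_a-\mu_a\|_{L_2}\le\delta_n$.

**Theorem 4 (Minimax lower bound).** *In model (2), suppose that Assumption 1(i) holds, $\delta_n\to0$, and $\tau_n\to\tau\in(0,\infty]$. Suppose that either stratified permuted blocks are used, or simple randomization is used and $L/\sqrt n\to\infty$. Then*
$$
\lim_{C\to\infty}\liminf_{n\to\infty}\mathcal R_n(C)\ \ge\ \frac{4}{\sigma^{-2}+(1+\lambda^2\tau^2/10)^{-1}} .
$$

For every $\tau>0$, the right side exceeds the variance given by $V_{\rm JC}$. Thus no fold-blind method moves the threshold of Theorem 1. For $\tau=\infty$, the right side is $4\sigma^2$, the variance of the unadjusted estimator. The entire efficiency gain is then lost, although the predictions converge and explain a fraction $\sigma^2/(1+\sigma^2)$ of the response variance, which may be arbitrarily close to one.

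The proof constructs learners whose effect cannot be distinguished from a shift of order $n^{-1/2}$ between the predictions in the two arms. An analyst without the fold labels cannot tell this shift from a chance covariate imbalance.

## 5 Calibration with Fold-by-Stratum Intercepts

The fold labels are enough to recover what is lost.

**Theorem 5 (Validity without a rate).** *Replace the $L$ stratum indicators in the calibration regression by the $JL$ indicators of $(F_i,Z_i)$. Under Assumptions 1–3, the resulting estimator satisfies $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,V_{\rm JC})$, and the corresponding $\hat V$ is consistent. No condition on $\delta_n^2L$ is needed.*

## 6 Conclusion and Recommendation

Cross-fitting is valued because it needs no convergence rate. Calibration with stratum intercepts shared across folds brings back the rate condition $\delta_n=o(L^{-1/2})$, and in the setting of Theorem 4 no other use of the same inputs avoids it. When there are many strata, we recommend passing the fold labels to the calibration step and fitting fold-by-stratum intercepts.

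Our results are asymptotic and concern a fixed number of uniformly random folds. They do not cover strata of bounded size, where fold-by-stratum cells can be empty. Theorems 1, 3 and 4 are worst-case statements, and the bias of a particular learner may be much smaller.

## Appendix A. Worst-Case Bias under CAR

### A.1 Helper Lemmas for Random Folds

Let $E_0$ and ${\rm Var}_0$ refer to independent uniform fold labels. The folds are independent of the data, so the next two lemmas can be applied conditionally on the data.

**Lemma A.1.** *Divide the patients into nonrandom groups of size at most $n/4$. Let $\Psi_g$ depend only on the fold labels in group $g$. There is a constant $C_J$ such that*
$$
E|\Psi_g|\le C_JE_0|\Psi_g|,\qquad E\Big\{\sum_g(\Psi_g-E_0\Psi_g)\Big\}^2\le2C_J\sum_g{\rm Var}_0(\Psi_g).
$$
*The same holds with $C_J^2$ if $\Psi_g$ depends on the labels in $g$ from two independent partitions.*

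*Proof.* Our partition is obtained by conditioning independent labels on all fold sizes being $n/J$. Let $S$ contain at most $3n/4$ patients. The density of $(F_i)_{i\in S}$ with respect to independent labels is a point probability of a uniform multinomial law with $n-|S|$ trials, divided by the central probability for $n$ trials. By Stirling's formula, the numerator is $O(n^{-(J-1)/2})$ and the denominator has exactly that order. The density is therefore at most some $C_J$, which gives the first bound.

For the second, split the groups into two families with at most $3n/4$ patients each, and apply the density bound to each family. For two partitions, the densities multiply. ∎

**Lemma A.2.** *If the largest group has size $o(n)$, and $u_i,v_i$ are nonrandom and uniformly bounded, then for each $j$,*
$$
\frac1n\sum_g\Xi_g^j(u)\,\Xi^j_g(v)=\frac{J-1}{J^2}\cdot\frac1n\sum_iu_iv_i+o_p(1).
$$

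*Proof.* Under independent labels, the term for $g$ has mean $(J-1)J^{-2}\sum_{i\in g}u_iv_i$ and variance $O(|g|^2)$. Since $\sum_g|g|^2=o(n^2)$, Lemma A.1 gives the result. ∎

Let $n_a^j(l)$ count the patients in arm $a$, fold $j$, and stratum $l$. Assumption 1, Chernoff's bound, Lemma A.1 and a union bound give
$$
\max_{a,j,l}\Big|\frac{Jn_a^j(l)}{n\pi_ap_l}-1\Big|=o_p(1). \tag{A.1}
$$
Conditional moment bounds below are on events, of probability tending to one, where the counts being conditioned on are within a factor of two of these targets.

### A.2 Expansion of the Estimator

Replacing $\hat\mu^j$ by $\mu$ whenever its error exceeds $\delta_n$, we may assume that the bound in Assumption 2 always holds. With the training data held fixed, write
$$
\hat\mu^j(X)-\mu(X)=m^j(Z)+\Delta^j(X),\qquad E\{\Delta^j(X)\mid Z\}=0 .
$$
Each component of $m^j$ and of $\Delta^j$ has $L_2$ norm at most $\delta_n$. Define $w_{ai}=I(A_i=a)n(Z_i)/n_a(Z_i)-1$. These weights sum to zero in each stratum, and they equal $I(A_i=a)/\pi_a-1+o_p(1)$ uniformly in $i$. Let $\hat\beta_a$ be the fitted coefficient of $\check\mu_i$ in arm $a$.

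**Lemma A.3.** *Under Assumptions 1–3, $\hat\beta_a\to\beta_a$ and $\hat V\to V_{\rm JC}$ in probability, and*
$$
\sqrt n(\hat\theta_{{\rm JC},a}-\theta_a)=G_{n,a}-\hat\beta_a^T\Lambda_a+o_p(1),\qquad \Lambda_a=n^{-1/2}\sum_iw_{ai}\,m^{F_i}(Z_i),
$$
*where*
$$
G_{n,a}=n^{-1/2}\sum_i\Big[\frac{I(A_i=a)}{\pi_a}\{y_{a,i}-\mu_a^*(X_i)\}+\mu_a^*(X_i)-\theta_a\Big]
$$
*and $G_n\xrightarrow{d}N(0,V_{\rm JC})$.*

*Proof.* Let $\mathcal F$ be generated by all $A_i$, $Z_i$ and $F_i$. Given $\mathcal F$ and $\hat\mu^j$, the patients in fold $j$ are independent, each with the population law given $Z_i$. Conditional second moments and (A.1), applied to each fold, give
$$
n^{-1/2}\sum_iw_{ai}\Delta^{F_i}(X_i)=O_p(\delta_n),\qquad \frac1n\sum_i\|\check\mu_i-\mu(X_i)\|^2=O_p(\delta_n^2). \tag{A.2}
$$

*Consistency.* The coefficient $\hat\beta_a$ is obtained by centering the response and $\check\mu_i$ within the strata of arm $a$. Centering is an orthogonal projection, so by (A.2) we may replace $\check\mu_i$ by $\mu(X_i)$ at a mean square cost of $o_p(1)$. For $f=y_a$ or $f=\mu_b$, the stratum means of $f-E(f\mid Z)$ in arm $a$ have mean square $O_p(L/n)$. The centered variables therefore equal $y_a-E(y_a\mid Z)$ and $\tilde\mu$ up to $o_p(1)$ in mean square.

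By (A.1) and Chebyshev's inequality given $\mathcal F$, the first two sample moments of $y_a$, $E(Y\mid Z)$ and $\tilde\mu$ differ from the population moments by $o_p(1)$. This holds in arm $a$ and in the whole sample. Hence $\hat\beta_a\to\beta_a$. Since $n(l)/n_a(l)$ is bounded, we also have $n^{-1}\sum_i\{\hat\mu^*_{a,i}-\mu^*_a(X_i)\}^2=o_p(1)$. As ${\rm Cov}(y_a,\mu^*_b)={\rm Cov}(\mu^*_a,\mu_b^*)$, it follows that $\hat V\to V_{\rm JC}$.

*Expansion.* The normal equations for the intercepts give
$$
\hat\theta_{{\rm JC},a}=\frac1n\sum_i(w_{ai}+1)y_{a,i}-\hat\beta_a^T\frac1n\sum_iw_{ai}\check\mu_i . \tag{A.3}
$$
Substitute $\check\mu_i=\mu(X_i)+m^{F_i}(Z_i)+\Delta^{F_i}(X_i)$. The last term is negligible by (A.2), and the middle term gives $\Lambda_a$. In the first term we may replace $\hat\beta_a$ by $\beta_a$, because $\sum_iw_{ai}\mu(X_i)=\sum_iw_{ai}\tilde\mu_i=O_p(\sqrt n)$. What remains is
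$$
\frac1n\sum_i\big[(w_{ai}+1)\{y_{a,i}-\mu^*_a(X_i)\}+\mu^*_a(X_i)\big].
$$
The residuals here are independent and centered given $\mathcal F$. So replacing $w_{ai}+1$ by $I(A_i=a)/\pi_a$ costs $o_p(n^{-1/2})$.

*Normality.* The vector $n^{-1/2}\sum_i\{E(Y\mid Z_i)-\theta\}$ is $\mathcal F$-measurable and converges to $N[0,{\rm Var}\{E(Y\mid Z)\}]$. Given $\mathcal F$, the rest of $G_n$ is a normalized sum of independent centered vectors with bounded fourth moments. Since $E\{(y_a-\mu_a^*)\tilde\mu\}=0$, its conditional covariance tends to $V_{\rm JC}-{\rm Var}\{E(Y\mid Z)\}$. By Lyapunov's theorem, its conditional characteristic function converges in probability to the corresponding normal one. The two parts are thus asymptotically independent, and the result follows. ∎

### A.3 Proof of Theorem 1

Put $q_l=Lp_l$. By the Cauchy–Schwarz inequality, for any numbers $x_l$,
$$
n^{-1/2}\Big|\sum_lm_b^j(l)x_l\Big|\le\tau_n\Big(\frac1n\sum_l\frac{x_l^2}{q_l}\Big)^{1/2}. \tag{A.4}
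$$
Equality holds when $m_b^j(l)$ is proportional to $x_l/p_l$ and has $L_2$ norm $\delta_n$.

*(i)* Since $D_l(w_a)=0$, we have $\Lambda_a=n^{-1/2}\sum_{j,l}m^j(l)\Xi_l^j(w_a)$. By (A.4) and Lemma A.2, this is $O_p(\tau_n)$, and replacing $w_{ai}$ by $I(A_i=a)/\pi_a-1$ inside $\Xi_l^j$ changes it by $o_p(\tau_n)$. Let
$$
v_{bi}=\sum_ac_a\beta_{ab}\{I(A_i=a)/\pi_a-1\}.
$$
When $A_i$ has law $(\pi_1,\dots,\pi_k)$, this has mean zero and variance $s_b^2$. Lemma A.3 now gives
$$
B_n=-n^{-1/2}\sum_{b,j,l}m_b^j(l)\,\Xi_l^j(v_b)+o_p(1+\tau_n). \tag{A.5}
$$
By Lemma A.2 and (A.1),
$$
\frac1n\sum_l\frac{\Xi^j_l(v_b)^2}{q_l}=\frac{J-1}{J^2}s_b^2+o_p(1). \tag{A.6}
$$
Apply (A.4) to (A.5) and sum over $b$ and $j$.

*(ii)* We claim that, for both schemes,
$$
B_n=\frac{\lambda^2}{J-1}\,n^{-1/2}\sum_{b,j,l}m_b^j(l)\,T_l^j(v_b)+o_p(1+\tau_n), \tag{A.7}
$$
$$
\frac1n\sum_l\frac{T_l^j(v_b)^2}{q_l}=\Big\{\frac{(J-1)s_b}{J\lambda}\Big\}^2+o_p(1). \tag{A.8}
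$$

Under permuted blocks, $D_l(v_b)$ is uniformly bounded. By (1), $\Xi_l^j(v_b)=-T^j_l(v_b)+O(1)$. Both claims follow from (A.4)–(A.6) and $L=o(n)$.

Under simple randomization, write
$$
\Xi_l^j(v_b)=(1-1/J)\sum_{i:\,Z_i=l,\,F_i=j}v_{bi}-T^j_l(v_b)/J .
$$
Given all strata, the folds and $\hat\mu^j$, the $v_{bi}$ in fold $j$ are independent and centered. The first term therefore contributes $O_p(\delta_n)$ to (A.5), which proves (A.7). Given the strata and folds, the $T_l^j(v_b)$ are independent across $l$, and each is a sum of independent, bounded, centered variables. Chebyshev's inequality shows that the left side of (A.8) tends to $s_b^2(J-1)/J$, as claimed.

Now (A.4), (A.7) and (A.8) give the upper bound. For equality, take $\hat\mu_b^j=\mu_b+m_b^j(Z)$, where $m_b^j(l)$ is the positive multiple of $T^j_l(v_b)/p_l$ with norm $\delta_n$. Set $m^j_b=0$ if all these sums vanish. This learner uses only the training data, and it attains equality in (A.4).

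*(iii)* Sufficiency follows from (i). For necessity, take $\hat\mu_b^j=\mu_b+m_b^j(Z)$ with
$$
m_b^j(l)=\gamma\tau_nT_l^j(v_b)/(q_l\sqrt n).
$$
Its squared error is $\gamma^2\delta_n^2n^{-1}\sum_lT_l^j(v_b)^2/q_l$. By (1), (A.6) and the condition on the scheme, Assumption 2 holds for a small enough constant $\gamma>0$.

Substitute this learner into (A.5). By (1), the terms in $D_l(v_b)$ cancel in the sum over $j$. Then (A.6) gives
$$
B_n=\gamma\tau_n\frac{J-1}J\sum_bs_b^2+o_p(1+\tau_n).
$$
The stated normal limit therefore fails along any subsequence on which $\tau_n$ is bounded away from zero. ∎

### A.4 Proof of Theorem 5

Formula (A.3) holds with $w_{ai}+1$ equal to $I(A_i=a)$ divided by the proportion assigned to arm $a$ in patient $i$'s fold-by-stratum cell. These weights are $\mathcal F$-measurable and, by (A.1), have the same uniform limit as before. There are $JL=o(n)$ cells, so the proof of Lemma A.3 applies with centering within cells. The weights now sum to zero in each cell, and $m^{F_i}(Z_i)$ is constant in each cell. Hence $\Lambda_a=0$. ∎

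## Appendix B. The Two Examples

### B.1 Proof of Theorem 2

Fix $a$ and $j$, and let $g$ index centers. Put
$$
x_i=(1,U_i)^T,\quad \Sigma_x={\rm diag}(1,2/3),\quad r_i=I(A_i=a)\{y_{a,i}-\mu_a(X_i)\},\quad N=\frac{\pi_an(J-1)}{JK}.
$$
Consider the training sample in arm $a$. By (A.1), the Gram matrix of $x$ in each center is $N\{\Sigma_x+o_p(1)\}$, uniformly over centers.

Let $f_i$ be $r_i$ or $I(A_i=a)\xi_{bi}$. Under simple randomization, the $x_if_i$ are independent and centered given the centers and folds. Hence $\sum_g\|T_g^j(xf)\|^2=O_p(n)$, and the projection of $f$ on the $2K$ center columns has squared length $O_p(K)$. Partialling out those columns shows that the fitted slopes for $\xi$ have error $d=O_p(n^{-1/2}+K/n)$.

The errors $\alpha_g^j$ in the center coefficients are obtained by regressing $r_i-d^T\xi_i$ on the center columns. Therefore
$$
\alpha_g^j=N^{-1}\Sigma_x^{-1}T_g^j(xr)+\text{remainder}, \tag{B.1}
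$$
where the root mean square over centers is $O_p(\sqrt{K/n})$ for the first term and $o_p(\sqrt{K/n})$ for the remainder. In particular, $\|\hat\mu_a^j-\mu_a\|_{L_2}=O_p(\sqrt{L/n})$, so Lemma A.3 applies. Also $m_a^j(Z)=x^T\alpha_g^j$ in center $g$.

*(i)* Given the training data, fold $j$ is an independent trial with simple randomization. Replacing $\hat\mu_a^j$ by $\mu_a$ changes its AIPW estimator by the difference between the arm mean and the fold mean of $\hat\mu^j_a-\mu_a$. This is $O_p(n^{-1/2}\|\hat\mu^j_a-\mu_a\|_{L_2})=o_p(n^{-1/2})$. The central limit theorem applies to the estimator that uses $\mu_a$.

*(ii)* The full-sample fit $\hat\mu_a$ is a function of $Z$ plus a linear function of $\xi$. By the argument above, the $k\times k$ matrix of slopes tends to $\gamma I$. With probability tending to one, the calibration regressors span the same space as the stratum indicators and $\mu$. Apply Theorem 1 with $\delta_n=0$.

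*(iii)* Here $\beta_{ab}=I(a=b)$. The Cauchy–Schwarz bound (A.4), with the actual norm of $m_b^j$ in place of $\delta_n$, gives $\Lambda_a=O_p(L/\sqrt n)$. It also shows that the remainder in (B.1) contributes $o_p(L/\sqrt n)$. Since $D_g(w_ax)=0$, we obtain, up to $o_p(L/\sqrt n)$,
$$
-\hat\beta_a^T\Lambda_a=-\frac1{N\sqrt n}\sum_{j,g}\Xi^j_g(w_ax)^T\Sigma_x^{-1}T_g^j(xr)=\frac1{N\sqrt n}\sum_{j,g}\Xi^j_g(w_ax)^T\Sigma_x^{-1}\Xi_g^j(xr),
$$
where the second equality uses (1). By Lemma A.2, the last expression is
$$
\frac{K}{\pi_a\sqrt n}\Big\{\frac1n\sum_iw_{ai}\,r_i\,x_i^T\Sigma_x^{-1}x_i+o_p(1)\Big\}.
$$
The average in braces converges to
$$
(1-\pi_a)\rho_aE\{(1+3U^2/2)(3U^2-2)\}=(1-\pi_a)\rho_a .
$$
Since $K=L/3$, the result follows. ∎

### B.2 Proof of Theorem 3

Let $\epsilon_i=1$ in arm 1 and $\epsilon_i=-1$ in arm 2. Let $\xi_1,\xi_2$ be independent uniform signs, independent of $Z$, and let $y_1=y_2=\xi_1+\xi_2$. Take
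$$
\hat\mu_2^j=\xi_1,\qquad \hat\mu_1^j=\xi_1+\delta_n^2\{\xi_2+\gamma JL\,T_Z^j(\epsilon)/\sqrt n\}.
$$
The error is $O_p(\delta_n^2)$, so Assumption 2 holds with $\mu_1=\mu_2=\xi_1$. Put
$$
u_i=\frac{JL}{\sqrt n}\,\Xi_{Z_i}^{F_i}(\epsilon),\qquad R_n^2=\frac{JL}n\sum_{j,l}\Xi_l^j(\epsilon)^2,\qquad G'_n=n^{-1/2}\sum_i\epsilon_i\xi_{2i}.
$$
By (1), the regressors span the same space as the stratum indicators, $\xi_1$, and $\xi_2-\gamma u$.

Given the assignments and strata, the counts $n^j_a(l)$ form a random table with fixed margins. By the hypergeometric central limit theorem, the vectors $(JL/n)^{1/2}\{\Xi_l^j(\epsilon)\}_{j\le J}$ converge to normal vectors with covariance $I_J-11^T/J$. They are asymptotically independent across $l$ because $D_l(\epsilon)=o_p(n)$. Also, $G_n'$ is asymptotically standard normal given $\mathcal F$. Hence $(R_n,G'_n)\xrightarrow{d}(R,G)$.

In each arm, $u$ has stratum means $o_p(1)$, mean square $R_n^2+o_p(1)$, and sample covariance $o_p(1)$ with $\xi_1$ and $\xi_2$. Up to $o_p(1)$, the coefficients of $\xi_1$ and $\xi_2-\gamma u$ in both arms are therefore $1$ and $b_n=(1+\gamma^2R_n^2)^{-1}$. The corresponding residual is $(1-b_n)\xi_2+b_n\gamma u$, which gives
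$$
c^T\hat Vc=4\gamma^2R_n^2b_n+o_p(1).
$$

Next, $n^{-1/2}\sum_iw_{ai}f_i=O_p(1)$ for $f=\xi_1,\xi_2,u$. Since $(w_{1i}-w_{2i})/2=\epsilon_i+o_p(1)$ uniformly,
$$
n^{-1/2}\sum_i\frac{w_{1i}-w_{2i}}2\,u_i=\frac{JL}n\sum_{j,l}\Xi_l^j(\epsilon)\,\Xi_l^j\Big(\frac{w_1-w_2}2\Big)=R_n^2+o_p(1).
$$
By (A.3),
$$
\tfrac12\sqrt n\,c^T\hat\theta_{\rm JC}=(1-b_n)G'_n+b_n\gamma R_n^2+o_p(1)=b_n\gamma R_n^2(1+\gamma G'_n)+o_p(1).
$$
The continuous mapping theorem completes the proof. ∎

## Appendix C. The Minimax Lower Bound

Define $\epsilon_i$ as in Section B.2, write $D_l=D_l(\epsilon)$, and fix a finite $H$ with $0<H<\lambda\tau$. Here $(A,Z)$ denotes all assignments and strata.

### C.1 Construction of the Learners

Let $\phi$ be the standard normal density and $\psi(x)=xI(|x|\le L^{1/10})$. For $|m|\le L^{-1/5}$ and large $n$,
$$
f_m=\phi\,(1+m\psi)
$$
is a density with $f_m\ge\phi/2$. Let $t_m$ be the increasing map that carries $\phi$ to $f_m$. Talagrand's (1996) inequality states that the squared quadratic transport cost from $\phi$ to a density $f$ is at most $2\int f\log(f/\phi)$. Since $m\psi\to0$ uniformly,
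$$
E\{t_m(\xi_1)-\xi_1\}^2\le\{1+o(1)\}m^2 \quad\text{uniformly in } m. \tag{C.1}
$$

For $|h|\le H$, put
$$
m^j(l)=-\frac{hJ}{(J-1)\sqrt n}\,T_l^j(\epsilon).
$$
The learner indexed by $h$ returns the functions $\mu_1,\mu_2$ in (2), with $\xi_1$ replaced by $t_{m^j(Z)}(\xi_1)$. It returns $\mu$ itself if some $|m^j(l)|$ exceeds $L^{-1/5}$, or if its error would exceed $\delta_n$.

This exception has probability tending to zero. Indeed, the proof of (A.8) applies to $\epsilon$, which has variance one, and gives $\sum_lm^j(l)^2\to h^2/\lambda^2<\tau^2$ in probability. By (C.1), the error is then below $\delta_n$ with probability tending to one. Moreover, (1), Lemma A.1 and fourth moments of sums of independent bounded variables give
$$
\sum_{j,l}m^j(l)^4=O_p(1/L), \tag{C.2}
$$
so $\max_{j,l}|m^j(l)|=O_p(L^{-1/4})$.

Let $\zeta_i$ be the value that replaces $\xi_{1i}$ in the prediction for patient $i$.

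### C.2 Reduction to a Gaussian Shift

**Lemma C.1.** *For each $|h|\le H$, the law of $(A,Z,\zeta)$ is within total variation distance $o(1)$ of the law under which, given $(A,Z)$, the $\zeta_i$ are independent and*
$$
\zeta_i\sim N\{h(\epsilon_i-D_{Z_i})/\sqrt n,\ 1\}.
$$

*Proof.* We make three replacements, each at a total variation cost of $o(1)$. In the first two, we condition on $(A,Z)$ and all the counts $n_a^j(l)$. These determine every $m^j(l)$ and whether the exception occurs, and we assume that it does not.

*Step 1: removing the arrangement of the folds.* The labels are uniformly arranged within each arm-by-stratum cell, independently across cells. Consider a cell $(a,l)$ with $N$ patients. Let $\bar m=\bar m_{al}$ be the average of their values $m^{F_i}(l)$, and let $u_1,\dots,u_N$ be the centered values in some fixed order. Let $S_d$ be the $d$th elementary symmetric polynomial of $u_1,\dots,u_N$, so that $S_1=0$.

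The likelihood ratio of the cell's $\zeta_i$ against $f_{\bar m}^{\otimes N}$ is the average of $\prod_i\{1+u_i\tilde\psi(\zeta_i)\}$ over permutations of $u$, where $\tilde\psi=\psi/(1+\bar m\psi)$. It equals
$$
\sum_{I\subset\{1,\dots,N\}}\binom N{|I|}^{-1}S_{|I|}\prod_{i\in I}\tilde\psi(\zeta_i).
$$
Under $f_{\bar m}$, the function $\tilde\psi$ has mean zero and variance at most 2. The terms are orthogonal, so the chi-square divergence is at most $\sum_{d\ge2}2^dS_d^2/\binom Nd$.

We bound $S_d$ by the generating function method, as in Han and Niles-Weed (2024). Since $\sum_iu_i=0$, every complex $z$ satisfies
$$
\prod_i|1+zu_i|^2\le\exp\Big(|z|^2\sum_iu_i^2\Big).
$$
Cauchy's estimate on the circle $|z|^2=d/\sum_iu_i^2$ gives $S_d^2\le(e\sum_iu_i^2/d)^d$. Also $\binom Nd\ge(N/d)^d$ and $N^{-1}\sum_iu_i^2\le\max_jm^j(l)^2$. The divergence is therefore at most
$$
\sum_{d\ge2}\big\{2e\max_jm^j(l)^2\big\}^d .
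$$
By (C.2), the sum of these bounds over cells is $O_p(1/L)$. We may thus take the $\zeta_i$ to be independent, with density $f_{\bar m_{al}}$ in cell $(a,l)$.

*Step 2: passing to normal densities.* Let $1_a$ be the indicator of arm $a$. Using (1) and $n_a^j(l)=n_a(l)/J+\Xi_l^j(1_a)$, we find
$$
\bar m_{al}=\frac h{\sqrt n}(Q_{al}-D_l),\qquad Q_{al}=\frac{J}{(J-1)n_a(l)}\sum_j\Xi_l^j(1_a)\,\Xi_l^j(\epsilon).
$$
Under independent labels, the pairs $(Q_{1l},Q_{2l})$ are independent across strata, with mean $(1,-1)$ and bounded second moments. By Lemma A.1, $\sum_{a,l}Q_{al}^2=O_p(L)$.

Since $f_m\ge\phi/2$, the squared Hellinger distance between $f_m$ and $N(m,1)$ is at most
$$
2E\{e^{m\xi_1-m^2/2}-1-m\psi(\xi_1)\}^2\le4(e^{m^2}-1-m^2)+4m^2E\{\xi_1^2I(|\xi_1|>L^{1/10})\},
$$
which is $O(m^4+m^2/L^2)$. The sum of these distances over all patients is at most a constant times
$$
\frac1{nL}\sum_{a,l}(D_l^4+Q_{al}^4)+\frac1{L^3}\sum_{a,l}(D_l^2+Q_{al}^2).
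$$
The terms in $Q_{al}$ are $O_p(L/n+L^{-2})$. Under permuted blocks, $D_l$ is bounded. Under simple randomization, the terms in $D_l$ are $O_p(n/L^2)$, which tends to zero by hypothesis. In both cases the total is $o_p(1)$, so we may take $\zeta_i\sim N(\bar m_{al},1)$ in cell $(a,l)$.

*Step 3: averaging over the counts.* Now condition only on $(A,Z)$. The vector $\zeta$ is the Gaussian vector in the lemma plus an independent shift $v$, where $v_i=h(Q_{A_iZ_i}-\epsilon_i)/\sqrt n$. By Step 2, $\|v\|=O_p(1)$. Let $v'$ be computed from an independent partition. Under independent labels, $v^Tv'$ is a sum over strata of independent centered terms with total variance $O(1/L)$. By Lemma A.1, $v^Tv'=o_p(1)$.

We use the second moment method for Gaussian mixtures (Ingster and Suslina, 2003). For a large fixed $M$, condition the shift on $\|v\|\le M$. The chi-square divergence of the resulting mixture from the unshifted Gaussian law is
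$$
E\{\exp(v^Tv')\mid\|v\|\le M,\ \|v'\|\le M\}-1,
$$
which tends to zero by bounded convergence. The conditioning costs at most $P(\|v\|>M)$ in total variation. Let $n\to\infty$ and then $M\to\infty$. ∎

### C.3 Proof of Theorem 4

Take $\theta_1=-\theta_2=\eta/\sqrt n$ and the learner indexed by $h$. The data available to a fold-blind estimator are equivalent to $(A,Z)$, the uninformative values $\xi_{2i}$, and
$$
y_{A_i,i}=\frac{\eta\epsilon_i}{\sqrt n}+\sigma\xi_{0i},\qquad \frac{\check\mu_{i1}+\check\mu_{i2}}2-y_{A_i,i}=\nu_{Z_i}-\frac{\eta\epsilon_i}{\sqrt n}+\zeta_i .
$$
The triple $(A,Z,\zeta)$ is independent of $(\xi_{0i},\xi_{2i})_{i\le n}$, and its law does not depend on $\eta$ or $\nu$.

Give $\eta$, $h$ and $\nu_1,\dots,\nu_L$ independent squared-cosine priors, on $[-H,H]$ for $h$ and on $[-C,C]$ for the others. Such a prior on $[-C,C]$ has Fisher information less than $10/C^2$. An estimator of $\eta$ may be truncated to $[-C,C]$, so the loss is bounded. By Lemma C.1 and dominated convergence in $h$, the Bayes risk changes by $o(1)$ if, given $(A,Z)$, the two observations for each patient are replaced by independent draws from
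$$
N\Big(\frac{\eta\epsilon_i}{\sqrt n},\ \sigma^2\Big)\qquad\text{and}\qquad N\Big(\nu_{Z_i}-\frac{hD_{Z_i}}{\sqrt n}+\frac{(h-\eta)\epsilon_i}{\sqrt n},\ 1\Big).
$$

We apply the van Trees inequality (Gill and Levit, 1995) conditionally on $(A,Z)$. For any direction in the parameter space whose $\eta$ coordinate is one, it bounds the Bayes risk for $\eta$ below by the reciprocal of the sum of the data information and the prior information in that direction. Choose the direction with coordinates $1$ for $\eta$, $b$ for $h$, and $bD_l/\sqrt n$ for $\nu_l$. The bound is
$$
\Big[\sigma^{-2}+(1-b)^2+\frac{10b^2}{H^2}+\frac{10}{C^2}\Big(1+\frac{b^2}n\sum_lD_l^2\Big)\Big]^{-1}.
$$
Take $b=(1+10/H^2)^{-1}$, so that $(1-b)^2+10b^2/H^2=(1+H^2/10)^{-1}$. For both schemes, $E\sum_lD_l^2\le n$ when $n$ is large. Since $\theta_1-\theta_2=2\eta/\sqrt n$, Jensen's inequality gives
$$
\liminf_{n\to\infty}\mathcal R_n(C)\ge\frac4{\sigma^{-2}+(1+H^2/10)^{-1}+20/C^2}.
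$$
Let $C\to\infty$ and then $H\uparrow\lambda\tau$. ∎
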